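# THE BASIS SELECTED BY PENALIZED MAVE: ROOT-n RATES UP TO DIMENSION THREE AND LOWER BOUNDS BEYOND

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized minimum average variance estimation screens the elements of an orthonormal basis of the central mean subspace, but inherits the rotation of that basis from an initial estimator. We ask whether the rotation can be left to the group bridge penalty without losing the root-$n$ rate, when the number of predictors and the structural dimension $d$ are fixed. For $d\le3$, any root-$n$ consistent estimator of the subspace yields one of the set of penalty-minimizing bases. For each $d\ge4$, we construct a smooth model with a unique minimizing basis, near which no estimator converges uniformly faster than $n^{-1/4}$. For $d\ge5$ and any bridge exponent below one, $1/4$ can be replaced by an arbitrarily small positive number. The same threshold applies to a unique sparsest orthonormal basis, even if the positions of its zeros are known. Its worst-case local rate is $n^{-\alpha}$, with $\log(1/\alpha)$ of order $d^2$.

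*Key words and phrases:* Dimension reduction, element screening, group bridge, Łojasiewicz exponent, minimax lower bound, orthogonal rotation.

## 1. Introduction

Let $Y$ be a scalar response whose mean depends on $X\in\mathbb R^p$ through $d$ linear combinations. The data identify the span of these combinations, the central mean subspace, and the minimum average variance estimation (MAVE) of Xia et al. (2002) estimates it. Interpreting the individual combinations requires a basis, preferably one with many zeros. A zero row is shared by all bases, whereas a single zero element usually disappears under rotation.

Sparse methods treat this distinction in different ways. Wang and Yin (2008) penalized elements, and Chen, Zou, and Cook (2010) used a rotation-invariant penalty on rows. Wang, Xu, and Zhu (2013) pursued both goals with the group bridge penalty of Huang et al. (2009). Their theory for this penalized MAVE (P-MAVE) covers $d\le3$, and its target is the basis to which the initial estimator converges. Element screening can therefore find only the zeros that are visible in the initial rotation. A natural improvement is to let the penalty choose the rotation. A more ambitious one is to estimate the sparsest orthonormal basis.

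The closest work on such choices is in factor analysis. Jennrich (2004) studied orthogonal rotation by entrywise losses and its recovery of perfect simple structure. Freyaldenhoven (2021) used an $L_1$ criterion to identify sparse loadings. Liu et al. (2023) proved consistency of oblique rotation by entrywise power losses when the population minimizer is unique. For sparse principal components, Cui et al. (2026) gave sufficient conditions under which the penalized objective grows linearly away from its minimizers. We know of no earlier lower bound for estimating a penalty-selected orthonormal basis.

In this paper, we determine the dimensions in which these improvements can always retain the root-$n$ rate. If $d\le3$, linear growth holds at every local minimizer of the group bridge penalty, with no sparsity or nondegeneracy assumption. The basis then inherits the rate of the subspace. If $d\ge4$, this can fail for every estimator, although the minimizer is unique and the link, design and error law are known. If $d\ge5$ and the bridge exponent is below one, no polynomial rate is valid for all models. For a unique sparsest basis we obtain the same threshold, together with upper and lower bounds of the form $2^{-\Theta(d^2)}$ on the worst-case rate exponent. The lower bounds are local minimax bounds at specially constructed subspaces.

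Section 2 defines the estimands, and Section 3 states the results. Section 4 presents the examples behind the lower bounds, and Section 5 lists open questions. The proofs are completed in the Appendix.

## 2. Methodology

### 2.1. Penalized MAVE revisited

Let $\mathbb V_{p,d}$ be the set of $p\times d$ matrices with orthonormal columns. The model is
$$Y=g(B_0^TX)+\epsilon,\qquad E(\epsilon|X)=0,\qquad B_0\in\mathbb V_{p,d},\tag{2.1}$$
from which we have $n$ independent observations $(y_i,\mathrm x_i)$. For a matrix $B$ with rows $\beta_k^T$, put
$$P_\gamma(B)=\sum_{k=1}^p\|\beta_k\|_1^\gamma,\qquad 0<\gamma\le1.$$
This is the group bridge penalty if $\gamma<1$, and the LASSO penalty if $\gamma=1$. P-MAVE is based on
$$\frac1{2n}\sum_{i,j}\{y_i-a_j-\mathrm b_j^TB^T(\mathrm x_i-\mathrm x_j)\}^2w_{ij}+\lambda_nP_\gamma(B),\qquad\lambda_n>0,\tag{2.2}$$
with $(a_j,\mathrm b_j)$ and the Gaussian kernel weights $w_{ij}$ computed from an initial estimate.

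Suppose instead that (2.2) is minimized jointly over $B\in\mathbb V_{p,d}$ and all $(a_j,\mathrm b_j)$. For orthogonal $D$, the map $(B,\mathrm b_j)\mapsto(BD,D^T\mathrm b_j)$ preserves the first term, whether the weights are frozen or recomputed from $B$. Hence a joint minimizer has the least penalty among the orthonormal bases of its own span.

### 2.2. Optimal bases

From now on, a basis is an orthonormal basis. Let $P_\#(B)$ be the number of nonzero entries of $B$. Given $P=P_\gamma$ or $P=P_\#$, call a basis of a subspace $\mathcal S$ *optimal* if it minimizes $P$, and write $\mathcal B(\mathcal S)$ for the set of optimal bases. Uniqueness, and equality of zero or sign patterns, are understood up to the order and signs of the columns.

With $\|\cdot\|$ the Frobenius norm, define
$$\rho(\mathcal S,\mathcal S')=\min\|B-B'\|,\qquad \ell(\hat B,\mathcal S)=\min_{B\in\mathcal B(\mathcal S)}\|\hat B-B\|,$$
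where the first minimum is over all bases $B$ of $\mathcal S$ and $B'$ of $\mathcal S'$. The loss $\ell$ accepts any optimal basis, so an estimator is never charged for a tie. The letters $c$ and $C$ denote positive constants that may change between occurrences.

### 2.3. Unstable subspaces

Call $\mathcal S_0$ *$m$-unstable* if it has a unique optimal basis $B_0$ and, for all small $\eta>0$, there are subspaces $\mathcal S_\eta$ with
$$\rho(\mathcal S_\eta,\mathcal S_0)\le C\eta,\qquad \ell(B_0,\mathcal S_\eta)\ge c\eta^{1/m}.\tag{2.3}$$
For $P_\#$ we also require that every optimal basis of $\mathcal S_\eta$ have the zero pattern of $B_0$. Note that $m$-instability implies $m'$-instability for $1\le m'\le m$.

Write $\Pi_{\mathcal S}$ for the projection onto $\mathcal S$. We use the following case of (2.1):
$$Y=X^T\Pi_{\mathcal S}X+\epsilon.\tag{2.4}$$
Here $X$ has density proportional to $(1-\|x\|^2)_+^3$, and $\epsilon\sim N(0,1)$ is independent of $X$. Linear regression on the quadratic monomials, followed by an eigen-decomposition, estimates $\mathcal S$ at the root-$n$ rate.

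**Proposition 1.** *Let $\mathcal S_0$ be $m$-unstable. There are $c>0$ and $\eta_n\asymp n^{-1/2}$ such that, in model* (2.4) *and for all large $n$,*
$$\inf_{\hat B}\ \max_{\mathcal S\in\{\mathcal S_0,\mathcal S_{\eta_n}\}}\ {\Pr}_{\mathcal S}\{\ell(\hat B,\mathcal S)\ge cn^{-1/(2m)}\}\ge\frac14 .$$

## 3. Asymptotic Theory

### 3.1. The group bridge penalty

In this subsection, optimality refers to $P_\gamma$.

**Theorem 1.** *Let $d\le3$ and $\gamma\in(0,1]$.*

(i) *If $B\in\mathbb V_{p,d}$ locally minimizes $P_\gamma$ among the bases of its span, then $P_\gamma(BD)-P_\gamma(B)\ge c\|D-I\|$ for orthogonal $D$ near $I$. The nonzero rows of $B$ contain at least $d(d-1)/2$ zeros.*

(ii) *For every $d$-dimensional $\mathcal S_0$, the set $\mathcal B(\mathcal S_0)$ is finite. There is a constant $C$ such that $\ell(B,\mathcal S_0)\le C\rho(\mathcal S,\mathcal S_0)$ for all $\mathcal S$ and all $B\in\mathcal B(\mathcal S)$.*

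**Corollary 1.** *Let $d\le3$, suppose that $\rho(\hat{\mathcal S},\mathcal S_0)=O_P(n^{-1/2})$, and take $\hat B\in\mathcal B(\hat{\mathcal S})$. Then $\ell(\hat B,\mathcal S_0)=O_P(n^{-1/2})$. If $\mathcal S_0$ has a unique optimal basis, then also*

(i) *$\ell(\hat B,\mathcal S^{(n)})=O_P(n^{-1/2})$ whenever $\rho(\mathcal S^{(n)},\mathcal S_0)=O(n^{-1/2})$;*

(ii) *thresholding $\hat B$ at $n^{-1/3}$ recovers the zero pattern of that basis with probability tending to one.*

The corollary applies to a rotated MAVE estimator, and to a joint minimizer of (2.2), whenever its span is root-$n$ consistent. Its restriction on $d$ is sharp.

**Theorem 2.**

(i) *For every $d\ge4$ and $\gamma\in(0,1]$, there is a 2-unstable $d$-dimensional subspace of some $\mathbb R^p$.*

(ii) *For every $d\ge5$, $\gamma\in(0,1)$ and $m\ge1$, there is an $m$-unstable $d$-dimensional subspace of some $\mathbb R^p$. Each $\mathcal S_\eta$ can be taken to have a unique optimal basis, with the same zeros and signs as $B_0$.*

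(iii) *For $d=5$, the subspace $\mathcal S_0$ in* (ii) *can be chosen with the following property. Suppose that $\sqrt n(\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S_0})$ has a normal limit that is nondegenerate on the tangent space of the rank-five projections. Then any $\hat B\in\mathcal B(\hat{\mathcal S})$ satisfies*
$$\liminf_{n\to\infty}\Pr\{\ell(\hat B,\mathcal S_0)\ge cn^{-1/(2m)}\}>0 .$$

By Proposition 1, parts (i) and (ii) give the lower bounds $n^{-1/4}$ and $n^{-1/(2m)}$ for all estimators. Part (iii) shows that the natural estimators are slow at one fixed distribution.

**Remark 1.** The restriction $d\le3$ in the theory of MAVE comes from kernel smoothing. The threshold here has a different cause, since the link in (2.4) is known. Better smoothing cannot remove it. Nor can variable selection: zero rows may be appended in (i) and (ii), and the bounds hold when the relevant predictors are revealed.

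**Remark 2.** Degenerate criteria are a familiar source of slow rates; see Sargan (1983) and, for arbitrarily slow rates, Hotz and Huckemann (2015). Bonnans and Shapiro (2000) treat the general relation between growth conditions and stability. The issue here is whether a penalty that is concave between its kinks along every coordinate-plane rotation can have a degenerate global minimizer at all.

### 3.2. The sparsest basis

In this subsection, optimality refers to $P_\#$. Given an estimate $\hat{\mathcal S}$, let $\hat k$ be the least value of $P_\#(B)$ over $B\in\mathbb V_{p,d}$ with $\rho(\operatorname{span}B,\hat{\mathcal S})\le n^{-1/3}$. Let $\check B$ minimize this distance subject to $P_\#(B)\le\hat k$.

**Theorem 3.** *Put $m_d=1$ for $d\le3$, and $m_d=4^{d^2}$ otherwise.*

(i) *If $\mathcal S_0$ has a unique sparsest basis $B_0$, there is a constant $C$ such that*
$$\ell(B,\mathcal S_0)\le C\rho(\operatorname{span}B,\mathcal S_0)^{1/m_d}\tag{3.1}$$
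*for all $B\in\mathbb V_{p,d}$ with $P_\#(B)\le P_\#(B_0)$. If $\rho(\hat{\mathcal S},\mathcal S_0)=O_P(n^{-1/2})$, then $\ell(\check B,\mathcal S^{(n)})=O_P(n^{-1/(2m_d)})$ for any $\mathcal S^{(n)}$ that is within $O(n^{-1/2})$ of $\mathcal S_0$ and has a basis as sparse as $B_0$.*

(ii) *For every $d\ge4$, there is an $m$-unstable $d$-dimensional subspace of some $\mathbb R^p$, with $m=\max\{2,\,2^{\lfloor d/72\rfloor^2}\}$.*

The two hypotheses in Proposition 1 now have identical zero patterns, so the lower bound also applies to an oracle that knows every zero element. In the worst case, accuracy $\delta$ requires a sample size of order $\delta^{-2^{\Theta(d^2)}}$ as $\delta\to0$.

## 4. Examples

The basis $BR^T$ has rows $(R\beta_k)^T$. For $b\ne0$ and orthogonal $R$, put
$$\psi_b(R)=\gamma^{-1}\|b\|_1^{1-\gamma}\big(\|Rb\|_1^\gamma-\|b\|_1^\gamma\big).$$
If $R=I+M+O(\|M\|^2)$ with $M$ skew-symmetric, then
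$$\psi_b(R)=\operatorname{sgn}(b)^TMb+\sum_{j:\,b_j=0}|(Mb)_j|+O(\|M\|^2).\tag{4.1}$$
Call $b$ *zero-free* if none of its entries vanishes. Write $e_j$ for the coordinate vectors and $\mathbf 1$ for their sum. In Examples 1 and 2, $\Omega$ is a nonzero skew-symmetric matrix with $\Omega\mathbf 1=0$. Near $I$ we use the coordinates
$$R=e^\Gamma e^{t\Omega},\qquad \Gamma^T=-\Gamma,\qquad\operatorname{tr}(\Gamma^T\Omega)=0.\tag{4.2}$$

**Example 1 (a convex direction for $d=4$).** Let $x=(1,1,-1,-1)^T/2$, $y=(0,0,1,-1)^T/\sqrt2$ and $\Omega=yx^T-xy^T$. Let $G_4$ be the sum of $\psi_b$ over
$$b=(4,-1,1,1)^T,\quad(-1,4,1,1)^T,\quad(1,1,4,4)^T.$$
The matrix
$$\sum_b\operatorname{sgn}(b)b^T=\begin{pmatrix}6&-4&4&4\\-4&6&4&4\\4&4&6&6\\4&4&6&6\end{pmatrix}$$
is symmetric, so $G_4$ is smooth near $I$ with zero gradient there. For small $t$, $\|e^{t\Omega}b\|_1$ equals $7+(1-\cos t)/2$ for the first two vectors and $10$ for the third. Hence
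$$G_4(R)=t^2/2+O\{t^4+\|\Gamma\|(|t|+\|\Gamma\|)\}.\tag{4.3}$$

**Example 2 (a flat valley for $d=5$).** Let $V=\{b:b_1+b_2=b_3+b_4=2b_5\}$. Let $e^{t\Omega}$ fix $V$ and rotate the plane $V^\perp$ by the angle $t$. Let $G_5$ be the sum of $\psi_b$ over the seven vectors
$$e_1-e_2,\qquad e_3-e_4,\qquad 2e_i+2e_k+e_5\ \ (i=1,2;\ k=3,4),\qquad\mathbf 1+2e_5.$$
The first six lie in $V$. For the last, $\|Rb\|_1=\mathbf 1^TRb$ near $I$. With $M=\Gamma$, the linear terms in (4.1) vanish for the first two vectors. They total $2e_5^T\Gamma\mathbf 1$ for the next four, and equal $-2e_5^T\Gamma\mathbf 1$ for the last. Thus
$$G_5(R)=\sum_b\sum_{j:\,b_j=0}|(\Gamma b)_j|+O\{\|\Gamma\|(|t|+\|\Gamma\|)\}.$$

Suppose that the double sum vanishes at a skew-symmetric $M$. The first two vectors give
$$M_{13}=M_{14}=M_{23}=M_{24},\qquad M_{15}=M_{25},\qquad M_{35}=M_{45}.$$
The next four give $\pm2M_{12}+2M_{13}+M_{15}=0$ and $\pm2M_{34}-2M_{13}+M_{35}=0$, with both signs. The solutions form a line, which must be $\mathbb R\Omega$. Consequently, near $I$,
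$$G_5(R)\ge c\|\Gamma\|,\qquad G_5(e^{t\Omega})=0.\tag{4.4}$$

**Example 3 (four planes in $\mathbb R^4$).** Let $\Omega$ be skew-symmetric with $\Omega_{12}=\Omega_{23}=\Omega_{31}=1$ and $\Omega_{j4}=j$ for $j\le3$. Put $N=\Omega^T\Omega$, so that $N_{12}+N_{23}+N_{31}=8$. Let $L_j=\operatorname{span}(e_j,\Omega e_j)$. We claim that $I$ is the unique basis of $\mathbb R^4$ all of whose columns lie in these planes.

The numbers $|\Omega_{12}\Omega_{34}|$, $|\Omega_{13}\Omega_{24}|$ and $|\Omega_{14}\Omega_{23}|$ are distinct. So $\det(e_i,e_j,\Omega e_i,\Omega e_j)\ne0$, and $L_i\cap L_j=\{0\}$ for $i\ne j$. Also $L_i^\perp\cap L_j=\{0\}$, since $\Omega_{ij}\ne0$. Such a basis therefore has exactly one column $c_je_j+s_j\Omega e_j$ in each $L_j$. Orthogonality reads
$$\Omega_{ij}(c_is_j-s_ic_j)+N_{ij}s_is_j=0,\qquad i\ne j.$$
If $s_1s_2s_3\ne0$, dividing by $s_is_j$ and summing over $(i,j)=(1,2),(2,3),(3,1)$ gives $8=0$. So some $s_i$ vanishes, and then all do.

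Now perturb the planes to $L_j(t)=\operatorname{span}\{(e^{t\Omega}-t\Omega)e_j,\Omega e_j\}$, with $t>0$ small. This plane is within $O(t^2)$ of $L_j$ and contains column $j$ of $e^{t\Omega}$. Any basis $D$ near $I$ with column $j$ in $L_j(t)$ has columns proportional to $e_j+s_j\Omega e_j+t^2\Omega^2e_j/2+O(t^3)$, with $s$ small. Summing the same three inner products gives
$$N_{12}s_1s_2+N_{23}s_2s_3+N_{31}s_3s_1=8t^2+O(t^3+t^2\|s\|).$$
Hence $\|D-I\|\ge ct$.

**Example 4 ($r^2$ squarings from $2r$ vectors).** Take variables $x_1,\ldots,x_{r^2+1}$. For $1\le i,j\le r$ and $\nu=i+(j-1)r$, write $x_{ij}=x_\nu$ and $x_{ij}^+=x_{\nu+1}$. Label the coordinate vectors of $\mathbb R^{4r}$ as $\phi_i$ $(1\le i\le r)$, $\chi_l$ $(|l|<r)$ and $\zeta_j$ $(1\le j\le r+1)$. Let $W(x)=(a_1,\ldots,a_r,b_1,\ldots,b_r)$, where
$$a_i=\tfrac12\phi_i+\sum_jx_{ij}\chi_{i-j},\qquad b_j=\sum_i(x_{ij}\chi_{i-j}-2x_{ij}^+\phi_i)+x_{1j}\zeta_j+x_{rj}^+\zeta_{j+1}.$$
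The equations $a_i^Tb_j=0$ are
$$x_{\nu+1}=x_\nu^2+\sum_{l\ne0}x_{i,j-l}\,x_{i+l,j},\qquad1\le\nu\le r^2,\tag{4.5}$$
with all double subscripts between $1$ and $r$. Each product in the sum contains a variable of index greater than $\nu$. By backward induction, $x_{r^2+1}=0$ forces $x=0$.

By the implicit function theorem, the small solutions form an analytic curve $x(t)$ with $x_1=t$. On it, $M_\nu=\max_{\nu'\ge\nu}|x_{\nu'}|$ satisfies $M_{\nu+1}\le M_\nu^2+rM_1M_{\nu+1}$. So $M_{\nu+1}\le2M_\nu^2$ for small $t$. Since $x_{r^2+1}(t)$ is analytic and not identically zero,
$$|x_{r^2+1}(t)|\asymp|t|^\mu\quad\text{for some integer }\mu\ge2^{r^2}.\tag{4.6}$$
Iterated powers are the classical way to produce large exponents (Kollár (1999), Example 1). Packing of order $r^2$ scalar products into one matrix product is inspired by Strassen (1987).

## 5. Concluding Remarks

For $d\le3$, the rotation in P-MAVE can be handed to the penalty at no cost in rate. For $d\ge4$, even uniqueness of the optimal basis does not guarantee this, and an additional growth condition is needed. The examples are worst cases with many predictors, and we make no claim about typical subspaces. Two questions remain open: whether the group bridge rate can be arbitrarily slow for $d=4$, and what the correct constant is in the exponent $\Theta(d^2)$.

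## Appendix

**Proof of Proposition 1.** Choose $\eta_n\asymp n^{-1/2}$ so that $\rho=\rho(\mathcal S_{\eta_n},\mathcal S_0)\le1/(2\sqrt n)$. The regression functions differ by at most $2\rho$ on the unit ball, so the Kullback–Leibler divergence of the samples is at most $2n\rho^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Both sets of optimal bases are invariant under signed column permutations, so by (2.3) they are at least $c\eta_n^{1/m}$ apart. The two events that the loss is less than half this distance are disjoint. The two error probabilities therefore sum to at least $1/2$. ∎

**Proof of Theorem 1.** Part (i) is trivial for $d=1$. Steps I and II prove it for $d=2,3$, and Step III proves part (ii).

*Step I.* Discard the zero rows of $B$. Let $A$ have rows $\gamma\|\beta_k\|_1^{\gamma-1}\beta_k^T$. Let $\mathcal K$ be the set of matrices $S$ with entries in $[-1,1]$ and $S_{kj}=\operatorname{sgn}(A_{kj})$ whenever $A_{kj}\ne0$. Define the sublinear function $\varphi(M)=\max_{S\in\mathcal K}\operatorname{tr}(S^TAM)$. For $D$ near $I$, $\varphi(D-I)$ is the change in the entrywise $L_1$ norm from $A$ to $AD$. Concavity and Taylor's formula give
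$$\varphi(D-I)-C\|D-I\|^2\le P_\gamma(BD)-P_\gamma(B)\le\varphi(D-I).\tag{A.1}$$
Thus $\varphi(D-I)\ge0$ near $I$, and $\varphi\ge0$ on skew-symmetric matrices.

Suppose that $\varphi(\Omega)=0$ for a skew-symmetric $\Omega\ne0$. Take $D=\exp(t\Omega+t^2\Gamma)$, with $\Gamma$ skew-symmetric and $t\downarrow0$. Sublinearity yields $\varphi(\Gamma+\Omega^2/2)\ge0$. By the minimax theorem, a single $S\in\mathcal K$ satisfies $\operatorname{tr}\{S^TA(\Gamma+\Omega^2/2)\}\ge0$ for all such $\Gamma$. Hence $\Lambda=S^TA$ is symmetric and $\operatorname{tr}(\Lambda\Omega^2)\ge0$.

*Step II.* Let $a_j$ and $s_j$ be the columns of $A$ and $S$. Then $\Lambda_{jj}=\|a_j\|_1>0$ and, by symmetry, $|\Lambda_{ij}|\le\min(\Lambda_{ii},\Lambda_{jj})$. If $d=2$, then $\Omega^2$ is a negative multiple of $I$, a contradiction.

If $d=3$, rescale so that $\Omega^2=\omega\omega^T-I$ for a unit vector $\omega$. Then
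$$\operatorname{tr}\Lambda\le\omega^T\Lambda\omega\le\sum_{i,j}|\omega_i\omega_j|\min(\Lambda_{ii},\Lambda_{jj})\le\Big(\sum_i|\omega_i|\Lambda_{ii}^{1/2}\Big)^2\le\operatorname{tr}\Lambda.$$
Equality in the last step makes every $\omega_i$ nonzero. The other equalities then give $|s_i^Ta_j|=\|a_j\|_1$ for all $i,j$. So $s_i$ equals $\operatorname{sgn}(a_j)$ throughout the support of $a_j$, or equals $-\operatorname{sgn}(a_j)$ throughout it.

For $i\ne j$, the nonzero products $B_{ki}B_{kj}$ therefore share a sign. Their sum is zero, so there are none. Each row of $B$ thus has one nonzero entry, and $\varphi(\Omega)=\sum_j\|a_j\|_1\sum_{i\ne j}|\Omega_{ji}|>0$, again a contradiction.

Hence $\varphi(\Omega)\ge c\|\Omega\|$ on skew-symmetric matrices, and (A.1) gives linear growth. If $B\Omega$ vanishes wherever $B$ does, then $\varphi(-\Omega)=-\varphi(\Omega)$, so $\Omega=0$. This requires at least $d(d-1)/2$ zeros.

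*Step III.* By (i), the compact set $\mathcal B(\mathcal S_0)$ consists of isolated points, so it is finite. As the loss is bounded, we may assume that $\rho=\rho(\mathcal S,\mathcal S_0)$ is small. By continuity and compactness, $B\in\mathcal B(\mathcal S)$ can be written as $B_0D+\Delta$, with $B_0\in\mathcal B(\mathcal S_0)$, $D$ near $I$ and $\|\Delta\|=\rho$.

Compare $B$ with $BD^T=B_0+\Delta D^T$. The penalty is locally Lipschitz in each nonzero row. A zero row of $B_0$ contributes at most $C\rho^\gamma\|D-I\|$ in absolute value to the difference, by homogeneity. Therefore
$$0\ge P_\gamma(B)-P_\gamma(BD^T)\ge(c-C\rho^\gamma)\|D-I\|-C\rho,$$
and $\|B-B_0\|\le C\rho$. ∎

**Proof of Corollary 1.** Apply Theorem 1(ii) to $\hat{\mathcal S}$ and to $\mathcal S^{(n)}$. Under uniqueness, their optimal bases can be aligned with the same $B_0$, and both conclusions follow. ∎

Theorem 2 needs three lemmas. A *row criterion* is a function $F(R)=\sum_ku_k\|Rb_k\|_1^\gamma+\text{const}$, with finitely many $u_k>0$ and $b_k\ne0$. It is Lipschitz on the orthogonal group. It is also invariant under left multiplication by the group $\mathcal P$ of signed permutation matrices.

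Fix a finite set $\mathcal C$ of zero-free vectors such that the matrices $bb^T$, $b\in\mathcal C$, span the symmetric matrices and have a combination equal to $I$ with all coefficients positive. Small perturbations of the vectors $e_i$ and $e_i\pm e_j$ will do.

**Lemma 1.** *Let $F_\eta$ be row criteria whose weights and vectors are smooth in $\eta$ near zero, and whose vectors include $\mathcal C$. There are $p$, $\kappa>0$ and a smooth curve $A_\eta\in\mathbb V_{p,d}$ such that $P_\gamma(A_\eta R^T)-\kappa F_\eta(R)$ does not depend on $R$. The rows of $A_\eta$ are positive multiples of the vectors of $F_\eta$.*

*Proof.* There are smooth $v_k(\eta)>0$ with $\sum_kv_kb_kb_k^T=I$: give the vectors outside $\mathcal C$ small coefficients and solve for the rest. Use rows $\xi_{k1}b_k,\ldots,\xi_{kM}b_k$, with $\xi_{ki}>0$. We need
$$\sum_i\xi_{ki}^2=v_k,\qquad\sum_i\xi_{ki}^\gamma=\kappa u_k.$$
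Subject to the first equation, the second sum takes every value strictly between $v_k^{\gamma/2}$ and $M^{1-\gamma/2}v_k^{\gamma/2}$, at a point where the $\xi_{ki}$ are not all equal. Choosing $\kappa$ and then $M$ large solves the equations at $\eta=0$. The Jacobian of each pair has rank two there, so the solution continues smoothly. ∎

In the coordinates (4.2), let $\mathcal U_\tau=\{|t|<\tau,\ \|\Gamma\|<\tau\}$. We shall use the following bound twice. Let $a_j=\alpha e_j+\alpha'\mathbf 1$, where $|\alpha|,|\alpha'|\le2$ and $\sigma=\alpha+d\alpha'\ge1$. Write $v^-$ for the negative part of a vector. Near $I$, uniformly in $\alpha$ and $\alpha'$,
$$\sum_{j=1}^d\big(\|Ra_j\|_1^\gamma-\sigma^\gamma\big)\ge c_0\sum_{j=1}^d\|(Ra_j)^-\|_1-C\|\Gamma\|^2,\qquad c_0>0.\tag{A.2}$$
Indeed, $z=R^T\mathbf 1-\mathbf 1$ has norm $O(\|\Gamma\|)$, and
$$\|Ra_j\|_1=\sigma+z^Ta_j+2\|(Ra_j)^-\|_1,\qquad\sum_jz^Ta_j=-\sigma\|z\|^2/2.$$
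Apply the mean value theorem to the negative parts and Taylor's formula to $z^Ta_j$. The left side of (A.2) is zero when $\Gamma=0$ and all $Ra_j$ are nonnegative.

**Lemma 2.** *Let $F$ be a row criterion with $F(I)=0$. For each sufficiently small $\tau$, there is a row criterion $H$ with zero-free vectors such that*

(a) *$H(e^{t\Omega})=0$ for $t$ near zero;*

(b) *$H\ge-\|\Gamma\|$ on $\mathcal U_\tau$;*

(c) *$F+H$ has a positive lower bound outside $\mathcal P\mathcal U_\tau$.*

*Proof.* Let $H_\varepsilon$ be the left side of (A.2) with $a_j=e_j+\varepsilon\mathbf 1$. A unit vector $v$ at angle $\theta$ from the nearest $\pm e_j$ has $\|v\|_1\ge\cos\theta+\sin\theta$ and $\cos\theta\ge d^{-1/2}$. Thus
$$\|v\|_1^\gamma-1\ge c\theta.\tag{A.3}$$
With compactness, this gives $H_0(R)\ge c\operatorname{dist}(R,\mathcal P)$. Choose $K$ so that $F+KH_0\ge\operatorname{dist}(\cdot,\mathcal P)$. For small $\tau$, (A.2) gives (b) for $H=KH_\varepsilon$ and every $\varepsilon\in(0,1]$. Since $H_\varepsilon\to H_0$ uniformly, (c) holds when $\varepsilon$ is small enough. Property (a) holds because the $a_j$ have positive entries. ∎

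**Lemma 3.** *For $B\in\mathbb V_{p,d}$, let $B^+=\operatorname{diag}(B,M^{-1/2}\mathbf 1_M)\in\mathbb V_{p+M,d+1}$. Use either $P_\gamma$ or $P_\#$. If $M$ is large, independently of $B$, the optimal bases of $\operatorname{span}B^+$ are the signed column permutations of $B_*^+$, for $B_*\in\mathcal B(\operatorname{span}B)$.*

*Proof.* It suffices to show that $Re_{d+1}$ is a signed coordinate vector whenever $B^+R^T$ is optimal. For $P_\#$, take $M>pd$. For $P_\gamma$, rotate $Re_{d+1}$ to the nearest such vector, through an angle $\theta$. By (A.3), the last $M$ rows save at least $cM^{1-\gamma/2}\theta$, while the others cost at most $C\theta$. ∎

**Proof of Theorem 2.** By Lemma 3, we need only treat $d=4$ in (i) and $d=5$ in (ii).

*Step I: part (i).* Take $\Omega$ from Example 1. Each $\Omega e_j$ has at least two nonzero entries. So the plane $\{e_j,\Omega e_j\}^\perp$ is spanned by two vectors whose only zero is in position $j$. Let $\Phi(M)$ be the sum of the absolute-value terms in (4.1) for these eight vectors. If $\Phi(M)=0$, then $Me_j=\lambda_j\Omega e_j$ for each $j$. Skew-symmetry gives $\lambda_i=\lambda_j$ whenever $\Omega_{ij}\ne0$. Hence the seminorm $\Phi$ has kernel $\mathbb R\Omega$.

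Every linear form on skew-symmetric matrices is a nonnegative combination of the forms $\operatorname{sgn}(b)^TMb$ with $b$ zero-free. Otherwise, by separation, some $M\ne0$ makes all these forms nonnegative. Letting $b\to e_j$ with arbitrary signs in the other positions gives $Me_j=0$ for all $j$, a contradiction.

Sum $\psi_b$ over the eight vectors and over $\mathcal C$, cancel the linear term using further zero-free vectors, and rescale. This gives a row criterion $E$ with
$$E(R)\ge4\|\Gamma\|-C(t^2+\|\Gamma\|^2),\qquad E(e^{t\Omega})=O(t^2).$$
By (4.3), there are $K_1$ and $C_1$ such that, near $I$,
$$E+K_1G_4\ge t^2+3\|\Gamma\|,\qquad(E+K_1G_4)(e^{t\Omega})\le C_1t^2.$$

Let $Q_\eta$ be the left side of (A.2) with $a_j=\mathbf 1-(1+\eta)e_j$. For $0\le\eta\le1$,
$$\sum_j(Ra_j)_j=\mathbf 1^TR\mathbf 1-(1+\eta)\operatorname{tr}R\le\|R-I\|^2-4\eta.$$
Choose $K_2>3C_1/c_0$, and put $F_\eta=E+K_1G_4+K_2Q_\eta$. Apply Lemma 2 to $F_0$. If $\tau$ is small, then on $\mathcal U_\tau$,
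$$F_\eta+H\ge t^2+\|\Gamma\|+c_0K_2(4\eta-\|R-I\|^2)_+.\tag{A.4}$$
Together with (c), this shows that the minimizers of $F_0+H$ are exactly $\mathcal P$.

For small $\eta>0$, take $R=e^{t\Omega}$ with $t=3\sqrt\eta$. Since $R_{jj}\le1-(1-\cos t)/4$, we have $(Ra_j)_j=1-(1+\eta)R_{jj}\ge0$. The other entries of $Ra_j$ are near one. Thus $Q_\eta(R)=H(R)=0$, and $(F_\eta+H)(R)\le9C_1\eta$.

In contrast, (A.4) is at least $3c_0K_2\eta>9C_1\eta$ when $\|R-I\|^2\le\eta$. Every minimizer is therefore farther than $\sqrt\eta$ from $\mathcal P$. Apply Lemma 1 to $F_\eta+H$. Since $A_\eta-A_0=O(\eta)$, the subspaces $\mathcal S_\eta=\operatorname{span}A_\eta$ satisfy (2.3) with $m=2$.

*Step II: prescribing derivatives along the valley.* Take $\Omega$ and $V$ from Example 2, and let $\gamma<1$. For zero-free $b$, the function $h_b(t)=\psi_b(e^{t\Omega})$ is analytic near zero. We claim that, for every $L$, the vectors $(h_b'(0),\ldots,h_b^{(L)}(0))$ generate $\mathbb R^L$ as a convex cone.

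The vector $v=(3,-1,1,1,1)^T$ lies in $V$, but $\operatorname{sgn}(v)$ does not. Let $\pi\ne0$ be the projection of $\operatorname{sgn}(v)$ onto $V^\perp$. For small $\delta>0$, all the vectors $b_\theta=v+\delta e^{\theta\Omega}\pi$ have the signs of $v$, and
$$\|e^{t\Omega}b_\theta\|_1=7+\delta\|\pi\|^2\cos(t+\theta).$$
So $h_{b_\theta}(t)$ is a positive multiple of $q(t+\theta)-q(\theta)$, where $q(\theta)=(1+a\cos\theta)^\gamma$ and $0<a<1$.

If the claim fails, separation gives coefficients $c_l$, not all zero, with $\sum_{l=1}^Lc_lq^{(l)}\ge0$ everywhere. This function integrates to zero over a period, so it vanishes. Taking Fourier coefficients shows that $q$ is a trigonometric polynomial. But
$$(1+a\cos\theta)\,q'(\theta)=-\gamma a\sin\theta\;q(\theta),$$
and comparing the highest frequencies shows that the degree of $q$ is $\gamma$. This is impossible for $0<\gamma<1$.

*Step III: part (ii).* We may assume that $m\ge3$ is odd. Choose a zero-free $b_*$ with $h_{b_*}'(0)<0$. By Step II, there is a positive combination $E$ of functions $\psi_b$, over zero-free vectors that include $b_*$ and $\mathcal C$, such that
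$$f_0(t):=E(e^{t\Omega})=t^{m+1}+O(t^{m+2}).$$
Put $f_\eta=f_0+\eta h_{b_*}$ and $F_\eta=E+\eta\psi_{b_*}+KG_5$. By (4.4) and Lipschitz continuity, a large $K$ gives $F_\eta\ge f_\eta(t)+2\|\Gamma\|$ near $I$, for all $|\eta|\le1$.

Apply Lemma 2 to $F_0$, with $\tau$ so small that $f_0(t)\ge t^{m+1}/2$ on $[-\tau,\tau]$. Then
$$F_\eta+H\ge f_\eta(t)+\|\Gamma\|\quad\text{on }\mathcal U_\tau,\tag{A.5}$$
with equality if $\Gamma=0$ and $t$ is near zero. For small $\eta$, the left side is positive outside $\mathcal P\mathcal U_\tau$, while it vanishes at $I$.

The minimizers of $f_\eta$ on $[-\tau,\tau]$ tend to zero with $\eta$, and they solve $-f_0'(t)/h_{b_*}'(t)=\eta$. The left side is analytic with leading term $ct^m$, so it is strictly increasing near zero. The minimizer $t_\eta$ is thus unique, and $t_\eta\asymp\eta^{1/m}$. By (A.5), the minimizers of $F_\eta+H$ are exactly $\mathcal Pe^{t_\eta\Omega}$.

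Lemma 1, applied to $F_\eta+H$, gives subspaces $\mathcal S_\eta=\operatorname{span}A_\eta$ with unique optimal bases $A_\eta e^{-t_\eta\Omega}$. This proves (2.3). Each row of $A_\eta$ is either zero-free or lies in $V$, so zeros and signs are preserved.

*Step IV: part (iii).* Let $A=A_\eta+\Delta\in\mathbb V_{p,5}$, with $\|\Delta\|\le\delta\eta$ and $\delta\le1$. The constants below do not depend on $\delta$ or $\eta$. Uniformly in $R$,
$$\kappa^{-1}\{P_\gamma(AR^T)-P_\gamma(A)\}=(F_\eta+H)(R)+O(\delta\eta).$$
Up to $\mathcal P$, a minimizer therefore lies in $\mathcal U_\tau$. By (A.5), it satisfies $t^{m+1}/2+\|\Gamma\|\le C\eta(\delta+|t|)$. In particular, it tends to $I$ as $\eta\to0$.

Keep its $\Gamma$ fixed and vary $t$. A row of $A_\eta$ that has a zero is fixed by $e^{t\Omega}$, so the corresponding row of $A$ contributes a function of $t$ with Lipschitz constant $O(\delta\eta)$. The other rows contribute a function that is smooth in $(t,\Gamma,\Delta,\eta)$ near zero. When $\Gamma=0$ and $\Delta=0$, it equals $f_\eta(t)$ up to a constant. Minimality gives
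$$|f_0'(t)+\eta h_{b_*}'(t)|\le C\eta(\delta+|t|).$$
Fix $\delta$ small. Then $f_0'(t)\ge c\eta$, and so $t\ge c\eta^{1/m}$, for all small $\eta$.

It follows that $\ell(\hat B,\mathcal S_0)\ge c\eta^{1/m}$ whenever $\rho(\hat{\mathcal S},\mathcal S_\eta)<\delta\eta$. Take $\eta=n^{-1/2}$. Then $\sqrt n(\Pi_{\mathcal S_\eta}-\Pi_{\mathcal S_0})$ converges to a tangent vector. Since $\rho(\mathcal S,\mathcal S')\le\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|$, the portmanteau theorem bounds the probability of this event away from zero. ∎

For Theorem 3 we need one observation and one lemma. Suppose that $\mathcal S_0$ has a unique sparsest basis $B_0$.

**(O)** If $B\in\mathbb V_{p,d}$, $P_\#(B)\le P_\#(B_0)$ and $\operatorname{span}B\to\mathcal S_0$, then $B\to B_0$ up to signed column permutations. Eventually $B$ has exactly the zeros of $B_0$.

Indeed, each limit point is a sparsest basis of $\mathcal S_0$, by lower semicontinuity. Near $B_0$, no nonzero entry can vanish.

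Let $\mathcal L_1,\mathcal L_2,\mathcal L_3$ be finite, possibly empty, families of proper subspaces of $\mathbb R^d$. An *incidence* of an orthogonal matrix $D$ is a column together with a listed subspace that contains it. Let $\sigma_i(D)$ count the incidences with $\mathcal L_i$.

**Lemma 4.** *Suppose that $D_0$ uniquely maximizes $(\sigma_1,\sigma_2,\sigma_3)$ in lexicographic order. There is an $A\in\mathbb V_{p,d}$ whose span has the unique sparsest basis $AD_0$, and which has the following property.*

*Move each listed subspace by $O(\eta)$, in such a way that some orthogonal matrix still has all the incidences of $D_0$. For small $\eta$, there is an $A'=A+O(\eta)$ in $\mathbb V_{p,d}$ such that every sparsest basis of its span has the zero pattern of $AD_0$. Up to signed column permutations, each such basis is $A'D$, where $D$ has these incidences with the moved subspaces and $D\to D_0$ as $\eta\to0$.*

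*Proof.* For each $L\in\mathcal L_i$, take $n_i\ge d$ vectors in general position in $L^\perp$. Choose them so that none is orthogonal to a column of $D_0$ outside $L$. A vector in $L$ is orthogonal to all of them, and any other vector to fewer than $d$. Use these vectors, scaled down, as the rows of a matrix $A_1$ with $I-A_1^TA_1$ positive definite. Form $A$ by appending $A_2=Q(I-A_1^TA_1)^{1/2}$, where the orthogonal matrix $Q$ is chosen so that $A_2D_0$ has no zeros.

The number of zeros of $AD$ is $\sum_in_i\sigma_i(D)$ plus a nonnegative remainder. The remainder is bounded independently of the $n_i$, and vanishes at $D_0$. Choosing $n_3$, $n_2$ and $n_1$ successively large proves the first assertion.

For the second, project the rows of $A_1$ onto the orthogonal complements of the moved subspaces, which they still span, and recompute $A_2$. The assumed matrix yields a basis as sparse as $AD_0$. Now apply (O). ∎

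**Proof of Theorem 3.**

*Step I: part (i).* Let $Z$ be the set of zero positions of $B_0$. We first show that, for orthogonal $D$ near $I$,
$$\|D-I\|^{m_d}\le C\|(B_0D)_Z\|.\tag{A.6}$$
For $d\le3$, it suffices to exclude a nonzero skew-symmetric $\Omega$ with $(B_0\Omega)_Z=0$. There is none for $d=1$. For $d=2$, some nonzero row of $B_0$ has a zero, which excludes $\Omega$.

Let $d=3$, and discard the zero rows. Some column of $B_0$ vanishes on two nonparallel rows. To see this, let $n_1\ge n_2$ be the sizes of the two largest classes of parallel rows, with directions $v_1$ and $v_2$. If each column vanished on at most one class, $B_0$ would have at most $2n_1+n_2$ zeros. An orthogonal $D$ with first column parallel to $v_1$ and second column orthogonal to $v_1,v_2$ gives at least as many. Its second column vanishes on two classes, contradicting uniqueness.

Say that the first column of $B_0$ vanishes on two nonparallel rows. Then $\Omega e_1=0$, so $\Omega$ generates rotations of the last two columns. The condition $(B_0\Omega)_Z=0$ says that these columns have the same zeros. All such rotations then preserve $Z$, again contradicting uniqueness.

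For general $d$ we use Theorem 4 of Kollár (1999): if finitely many real polynomials of degree at most $k$ in $N$ variables have a maximum that is positive in a punctured neighborhood of zero, then near zero that maximum is at least $c\|x\|^{e}$, where $e=\binom{N-1}{\lfloor(N-1)/2\rfloor}k^N$. Apply this to the entries of $\pm(B_0D)_Z$ and $\pm(D^TD-I)$, in the $d^2$ variables $D-I$. Uniqueness gives the positivity, and $e\le4^{d^2}$. This proves (A.6).

To obtain (3.1), we may assume that $\rho=\rho(\operatorname{span}B,\mathcal S_0)$ is small. By (O), we may write $B=B_0D+\Delta$, with $B_Z=0$, $D$ near $I$ and $\|\Delta\|=\rho$. Then $\|(B_0D)_Z\|\le\rho$, and (A.6) applies.

Finally, the subspaces with a basis sparser than $B_0$ form a compact set that excludes $\mathcal S_0$. So $\hat k=P_\#(B_0)$ with probability tending to one, and then $\rho(\operatorname{span}\check B,\mathcal S_0)\le2\rho(\hat{\mathcal S},\mathcal S_0)$. Apply (3.1) to $\check B$ and to a sparsest basis of $\mathcal S^{(n)}$.

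*Step II: the exponent two.* Apply Lemma 4 to the four planes of Example 3, with $t=\sqrt\eta$. This gives a 2-unstable subspace for $d=4$. By Lemma 3, it remains only to obtain the exponent $2^{r^2}$ for $d=72r$.

*Step III: encoding constraints on an orthogonal matrix.* Consider a system of affine equations for a $k\times k$ orthogonal matrix $O$. Each equation involves a single column, a single row, or the vector $Ou$ for one fixed unit vector $u$. Suppose that the system has exactly one solution $O_0$, with no identification of signs. We encode it by incidences in $\mathbb R^{6k}$.

Let $J=\operatorname{diag}(I_k,-I_k)$. The $3\times3$ block matrix with diagonal blocks $I_{2k}$ and other blocks $J/3$ is positive definite. Hence there are $E_1,E_2,E_3\in\mathbb V_{6k,2k}$ with independent ranges and $E_a^TE_b=J/3$ for $a\ne b$. Let $\mathcal L_1$ consist of these ranges.

Suppose that the columns of $D$ in the range of $E_a$ span $E_aU_a$. The $U_a$ are pairwise orthogonal for the form $J$, so $\dim U_a+\dim U_b\le2k$ and $\sigma_1\le3k$. Under equality, each has dimension $k$ and is the $J$-orthogonal complement of either of the others. They therefore coincide and are $J$-isotropic. This means that they equal
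$$U=\{(v,Ov):v\in\mathbb R^k\}$$
for an orthogonal $O$. Conversely, every orthogonal $O$ gives three mutually orthogonal spaces $E_aU$.

For a unit vector $v$ and a nonempty affine subspace $\mathcal A$, consider the linear span of $\{v\}\times\mathcal A$. It meets $U$ in the line through $(v,Ov)$ if $Ov\in\mathcal A$, and in zero otherwise. Let $\mathcal L_2$ consist of $3k$ images of such spans:

- under $E_1$, the spans for $v=e_1,\ldots,e_k$, expressing the column equations;
- under $E_2$, the analogous spans with the two components exchanged, expressing the row equations;
- under $E_3$, the spans for an orthonormal basis that begins with $u$, expressing the equations on $Ou$.

Take $\mathcal A=\mathbb R^k$ wherever there is no equation. Given $\sigma_1=3k$, we have $\sigma_2\le3k$. Equality is attainable. It forces $O=O_0$ and determines $3k$ columns of $D$.

Choose $v_1,\ldots,v_{3k}$ with independent projections onto the orthogonal complement of these columns, and with $v_1$ orthogonal to none of them. Let $\mathcal L_3$ consist of the spaces $\{v_1,\ldots,v_i\}^\perp$, $i<3k$. The $i$th contains at most $3k-i$ columns. Equality for all $i$ forces the remaining columns to be the Gram–Schmidt basis of the projections. The lexicographic maximizer $D_0$ is thus unique.

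Now perturb the constants in the equations slightly, translating the affine spaces. Any solution of the new system gives a matrix with the incidences of $D_0$. Conversely, any such matrix $D$ near $D_0$ gives a solution $O$, with $\|O-O_0\|\le\sqrt2\|D-D_0\|$. This is because $D$ has the columns $E_1(e_j,Oe_j)/\sqrt2$.

*Step IV: a system of high order.* Take $W(x)$ from Example 4. Consider the orthogonal matrices of order $6r$ of the form
$$\begin{pmatrix}W(x)&S\\T&*\end{pmatrix},\tag{A.7}$$
where $S$ is lower triangular and $T$ is block diagonal with two upper triangular $r\times r$ blocks.

This form is described by row and column equations. Indeed, each entry of $W(x)$ is a constant or a multiple of one variable, and the occurrences of each variable are linked through shared rows and columns:

- $x_{ij}$ occurs in row $\chi_{i-j}$ of both $a_i$ and $b_j$;
- its other occurrences are in column $b_j$, except that $x_{1j}$, $j>1$, also occurs in $b_{j-1}$, linked through row $\zeta_j$;
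- $x_{r^2+1}$ occurs only in column $b_r$.

Orthogonality of (A.7) implies (4.5). Conversely, let $x$ be a small solution of (4.5), and write $W=W(x)$. The equations $SS^T=I-WW^T$ and $T^TT=I-W^TW$ determine the triangular factors up to finitely many signs, and make $T$ block diagonal. The last block must be $-(T^T)^{-1}W^TS$. This does give an orthogonal matrix, because
$$I+W(I-W^TW)^{-1}W^T=(I-WW^T)^{-1}.$$
Let $O(t)$ be the analytic curve obtained from $x(t)$ when $S$ and $T$ have positive diagonals.

Take $k=12r$, and require $O$ to be block diagonal with two blocks of the form (A.7). Call the two values of $x_{r^2+1}$ the *outputs*, and require both to vanish. By Example 4, both copies of $x$ vanish, so there are finitely many solutions. One of them is $O_0=\operatorname{diag}\{O(0),O(0)\}$.

Add the equation $w^T(O-O_0)u=0$. For generic $w$ and unit $u$, it excludes every other solution. Its left side also has a nonzero derivative in $t'$ at the origin, on the surface $\operatorname{diag}\{O(t'),O(t)\}$. The system now has the unique solution $O_0$, so Step III applies.

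By the implicit function theorem, the added equation holds on a curve $t'=t'(t)$ with $|t'|\le C|t|$. Take $t=\eta^{1/\mu}$, with $\mu$ from (4.6), and change the prescribed outputs to their values at this point. The listed subspaces move by at most $C\eta$, and the new system is solvable. Its second output has exact order $\eta$. By (4.6), every solution near $O_0$ is therefore at distance at least $c\eta^{1/\mu}$ from $O_0$.

Step III and Lemma 4 now give a $\mu$-unstable subspace of dimension $6k=72r$, with $\mu\ge2^{r^2}$. ∎
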